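\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=0.85in,right=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,booktabs,enumitem,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Vote}{\mathrm{Vote}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\lock}{\mathrm{lock}}
\newcommand{\clk}{\mathrm{clk}}

\title{The Price of Partitioning in Federated RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

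\begin{document}
\maketitle

\begin{abstract}
This paper studies federated reinforcement learning from human feedback in which the $d$ policy parameters are split among $K$ agents and each agent perturbs only its own block. We determine the minimax cost of this design for smooth values in high dimension. Under Bradley--Terry preferences, finding an $\epsilon$-stationary policy takes $\Theta(Kd^2\epsilon^{-6})$ preference queries, with no logarithmic gap. Hence $K$ partitioned agents are no faster than one agent working alone. The lower bound holds for all randomized algorithms, even with arbitrary perturbation sizes, adaptive repartitioning and unlimited communication. For a broad class of link functions $\sigma$, we show that the complexity is $\widetilde\Theta\big(d\epsilon^{-2}(\sigma(\epsilon^2/\sqrt{Kd})-\frac12)^{-2}\big)$, so the loss disappears for noiseless preferences. Finally, replacing the block masks by Hadamard sign patterns gives an optimal algorithm with a full $K$-fold speedup and $d+K$ bits of communication per round.
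\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) is hard to run on small devices, which can neither store nor transmit the gradients of a large policy. Wang, Zhang and Ying~\cite{WZY26} proposed to divide the parameters into $K$ blocks. In their algorithm \texttt{Par-S$^2$ZPO}, each agent perturbs one block, asks a local panel whether the policy improved, and reports one bit. Their central conclusion is that this division is free: $K$ partitioned agents need no more samples in total than one centralized agent.

That conclusion rests on an upper bound that does not depend on $K$, together with simulations. An upper bound cannot settle the matter, since it may be loose for the centralized agent. In this paper, we determine the optimal cost for every $K$. With noisy preferences, partitioning multiplies this cost by $K$, which cancels the entire benefit of federation. The proofs rest on three ideas.
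\begin{itemize}[leftmargin=*]
\item \textbf{A lock that sparse comparisons barely affect:} A sum of $d$ short waves with random phases has a unit gradient and a bounded Hessian. However far one moves $d/K$ coordinates, its value typically changes by only $1/\sqrt{Kd}$. Finding a stationary point requires $\Omega(d)$ bits of information about the phases.
\item \textbf{A key that shields the lock:} To obtain the right power of $\epsilon$, we chain about $\epsilon^{-2}$ locks on the same coordinates. If a sparse move could switch a lock on or off, one comparison would expose the whole lock. Each lock is therefore switched by a key that is itself spread over $\Omega(d)$ coordinates.
\item \textbf{A clock with no early exit:} Value functions are bounded above and below, so minima, saddles and flat regions could offer easy stationary points. We use a periodic clock for which \emph{every} approximate stationary point, of any type, lies at the end of the chain.
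\end{itemize}

\subsection{Main Contributions}

Let the value be $L$-smooth with range in $[0,H]$, let $\kappa=LH/\epsilon^2$, and let $\varsigma=\sigma-\frac12$ be the deviation of the link function from a fair coin.

\paragraph{Minimax Complexity of Partitioning.} We prove a lower bound for every link (Theorem~\ref{thm:lower}) and an upper bound for every unknown monotone link (Theorem~\ref{thm:upper}). For the links in Table~\ref{tab}, among others, they identify the optimal number of queries as
\[
\frac{d\kappa}{\varsigma(s_K)^2},\qquad s_K:=\frac{\epsilon^2}{L\sqrt{Kd}}.
\]
For logistic and linear links, the optimal number of rounds is independent of the number of agents (Corollary~\ref{cor:rounds}).

\paragraph{An Optimal Replacement.} We give a multiplexed algorithm that uses binary perturbations, one-bit votes and $d+K$ bits per round. It attains the centralized query complexity in $\gO(d\kappa/K)$ rounds (Theorem~\ref{thm:mux}). For a logistic link it uses $\gO(d^2\kappa^3)$ queries, while the bounds of \cite{WZY26,ZY25} give $\widetilde\gO(d^3\kappa^3)$.

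\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Preferences & Unpartitioned & $K$ blocks\\
\midrule
Logistic or unsaturated linear link, slope $\Theta(1/H)$ & $d^2\kappa^3$ & $Kd^2\kappa^3$\\
Majority of $P$ such logistic panelists & $d\kappa+d^2\kappa^3/P$ & $d\kappa+Kd^2\kappa^3/P$\\
$\varsigma(x)=\frac14(x/H)^a$ for $x\ge0$, with $0<a\le1$ & $d^{1+a}\kappa^{1+2a}$ & $K^ad^{1+a}\kappa^{1+2a}$\\
Noiseless & $d\kappa$ & $d\kappa$\\
\bottomrule
\end{tabular}
\caption{Minimax number of queries, up to constants, when $d\gtrsim\kappa\log d$. In the last three rows of the last column, the upper bound loses a factor of at most $\log^3(2K)$ if $d/K<\log^3(2K)$.}
\label{tab}
\end{table}

\subsection{Related Work}

\textbf{Zeroth-order RLHF:} Zhang and Ying~\cite{ZY25} introduced sign-based policy optimization with an unknown link, and \cite{WZY26} added partitioning and binary perturbations. We use their model, their notion of distinguishability, and their drift argument. Neither paper proves a minimax lower bound.

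\textbf{Optimization from comparisons:} Noisy comparisons are studied for convex objectives in \cite{JNR12,SKM25} and for nonconvex objectives in \cite{EBZS26,CES26}. With exact comparisons, Lobanov, Gasnikov and Krasnov~\cite{LGK24} obtain $\widetilde\gO(d\kappa)$ queries by line searches along random coordinates. Algorithm~\ref{alg:block} is a noisy block version of that method.

\textbf{Lower bounds for stationarity:} Chains of hidden stages come from \cite{CDHS20,ACD23}. Xia and Yuan~\cite{XY26} prove zeroth-order lower bounds that are linear in $d$, including $\Omega(d\kappa)$ for exact values when $d\gtrsim\kappa\log\kappa$. With independent noise in each evaluation, a factor $d^2$ is necessary for strongly convex problems~\cite{Sha13}, and $\gO(d^2\epsilon^{-6})$ numerical values suffice for smooth nonconvex ones~\cite{ACPT24}. We know of no earlier lower bound for stationarity that captures the sparsity of the comparisons.

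\textbf{Simultaneous perturbation:} Spall~\cite{Spa92} showed that perturbing all coordinates at once can asymptotically save a factor $d$ over the coordinatewise Kiefer--Wolfowitz method. The case $K=d$ of our result shows such a gap against every algorithm that compares along coordinates. Hadamard designs go back to Hotelling~\cite{Hot44} and were used for gradient estimation in \cite{BFMW03,CRS18}. Controlling a symmetric difference by concentration follows Shamir~\cite{Sha17}.

\section{Preliminaries}

\subsection{Preference-based Reinforcement Learning}

\textbf{Policies and values.} As in \cite{WZY26}, a parameter $\theta\in\R^d$ specifies a policy $\pi_\theta$ in an episodic MDP whose state and action spaces may be uncountable. A trajectory $\tau$ has an unobserved return $r(\tau)\in[0,H]$, and $V(\theta)$ is the expected return of $\pi_\theta$. An algorithm \emph{succeeds} on a problem if its output $\hat\theta$ satisfies $\|\nabla V(\hat\theta)\|\le\epsilon$ with probability at least $1/2$.

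\textbf{Queries.} A query $(\theta,\theta')$ draws $D$ fresh trajectories from each policy, with average returns $\bar r$ and $\bar r'$. The panel answers $+1$ with probability $\sigma(\bar r'-\bar r)$ and $-1$ otherwise. Here $\sigma:[-H,H]\to[0,1]$ is the link of the whole panel, written $\sigma_P$ in \cite{WZY26}. The function $\varsigma=\sigma-\frac12$ is odd, nondecreasing, and positive on $(0,H]$. We write $\Vote_N(\theta,\theta')\in\{-1,1\}$ for the majority of $N$ such queries, with ties broken by a fair coin.

\subsection{Notations}

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\circ$ is the entrywise product. The restriction of a vector $g$ to an index set $\gI$ is $g_\gI$. We write $\kl(p,q)$ for the relative entropy between Bernoulli laws. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $K$ divides $d$, $m=d/K$, and $\kappa\ge1$.

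\subsection{Partitioned Federated Algorithms}

An algorithm runs for at most $T$ rounds and makes at most $M\ge1$ queries in total. The queries of a round may depend on internal randomness and on everything observed in earlier rounds. We call the algorithm \emph{$K$-partitioned} if the two parameters in each query differ in at most $m$ coordinates.

This class contains the framework of \cite{WZY26}, in which agent $k$ perturbs a fixed block $\gI_k$ of size $m$. It also permits overlapping or adaptively chosen blocks, perturbations of any size, different base policies at different agents, and free communication. For $K=1$ there is no restriction. Our lower bound covers the whole class, and our partitioned algorithms use one fixed partition.

\section{Algorithms}

Algorithm~\ref{alg:block} is partitioned and will match the lower bound. A sign does not reveal how large a block's gradient is, so the algorithm chooses its step length by a short tournament.

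\begin{algorithm}[h]
\caption{Partitioned search with a tournament}\label{alg:block}
\KwIn{$\theta_1$; blocks $\gI_1,\dots,\gI_K$; distance $\mu$; vote sizes $N,N'$; finite set $\mathcal S$ of step lengths}
\For{$t=1$ \KwTo $T_0$}{
choose an agent $k$ uniformly at random\;
draw independent $v_1,\dots,v_m$, with uniform signs on $\gI_k$ and zeros elsewhere\;
set $w=\frac1m\sum_{i=1}^m\Vote_N(\theta_t-\mu v_i,\theta_t+\mu v_i)\,v_i$ and $u=w/\|w\|$ (with $u=0$ if $w=0$)\;
compare all pairs in $\{\theta_t+\lambda u:\lambda\in\mathcal S\}$ by $\Vote_{N'}$, and let $\theta_{t+1}$ have the most wins\;
}
\KwOut{$\theta_t$ for a uniform $t\le T_0$}
\end{algorithm}

Algorithm~\ref{alg:mux} avoids the lower bound. Let $d'<2d$ be the least power of two with $d'\ge d$. Let $\chi_k\in\{-1,1\}^d$ consist of the first $d$ entries of row $k$ of the Sylvester--Hadamard matrix of order $d'$. Agent $k$ multiplies the common perturbation by $\chi_k$ instead of by a block mask.

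\begin{algorithm}[h]
\caption{Multiplexed sign-based policy optimization}\label{alg:mux}
\KwIn{$\theta_1$; distance $\mu$; vote size $N$; learning rate $\alpha$}
\For{$t=1$ \KwTo $T$}{
the server broadcasts a uniform $v_t\in\{-1,1\}^d$\;
each agent $k$ sets $v_{t,k}=v_t\circ\chi_k$ and broadcasts $\hat O_{t,k}=\Vote_N(\theta_t-\mu v_{t,k},\theta_t+\mu v_{t,k})$\;
all parties set $\theta_{t+1}=\theta_t+\alpha\sum_{k=1}^K\hat O_{t,k}v_{t,k}$\;
}
\KwOut{$\theta_t$ for a uniform $t\le T$}
\end{algorithm}

\textbf{Resources:} A round of Algorithm~\ref{alg:mux} broadcasts $d+K$ bits. An entry of $\chi_k$ is a parity of index bits and need not be stored. An agent can perturb its parameters in place, as in \cite{MGN23}, while keeping only the broadcast bits.

\section{Main Results}

\subsection{Definitions and Assumptions}

The smoothness assumption and the first definition are those of \cite{WZY26,ZY25}.

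\begin{assumption}\label{ass}
The gradient of $V:\R^d\to[0,H]$ is $L$-Lipschitz.
\end{assumption}

\begin{definition}[Distinguishability]
$\epsilon_D^*$ is the infimum of the numbers $b>0$ such that $\E[\varsigma(\bar r'-\bar r)]\ge\frac12\varsigma(\Delta/2)$ for every query with $\Delta:=V(\theta')-V(\theta)\ge b$.
\end{definition}

It vanishes for all $D$ if the returns are deterministic or the link is linear on $[-H,H]$. The next quantity bounds what one answer reveals about a value difference that is already known to within about $s$.

\begin{definition}[Information modulus]\label{def:I}
For $s>0$, $\Inf(s)$ is the infimum of the numbers $I>0$ for which some measurable $\bar\sigma:\R\to[0,1]$ satisfies
\[
\kl\big(\sigma(x),\bar\sigma(y)\big)\le I\left(1+\frac{(x-y)^2}{s^2}\right)\qquad\text{for all }x\in[-H,H],\ y\in\R.
\]
The link is \emph{$\Lambda$-regular} if $\Inf(s)\le\Lambda\varsigma(s)^2$ for all $s\in(0,H]$.
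\end{definition}

\begin{proposition}\label{prop}
Every link satisfies $\Inf(s)\le\ln2$, $\Inf(\lambda s)\le\lambda^2\Inf(s)$ for $\lambda\ge1$, and $\Inf(s)\ge\varsigma(s)^2$ for $s\le H$. The following links are $C$-regular:
\begin{enumerate}
\item the noiseless link $\varsigma(x)=\frac12\operatorname{sign}(x)$;
\item every link with $\varsigma$ concave on $[0,H]$ and $\varsigma(H)\le1/4$;
\item the majority of an odd number $P$ of independent panelists with link $1/(1+e^{-\gamma x})$. In this case $\varsigma(s)=\Theta(\min\{1,\sqrt P\gamma s\})$.
\end{enumerate}
\end{proposition}

\subsection{Optimal Rates of Convergence}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Fix any link and any batch size. Suppose $\kappa\ge C$ and $d\ge C\kappa\log(dM)$. If a $K$-partitioned algorithm with $M$ queries and $T$ rounds succeeds on every problem with deterministic returns that satisfies Assumption~\ref{ass}, then
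\[
M\ge\frac{c\,d\kappa}{\Inf(s_K)}\qquad\text{and}\qquad T\ge c\kappa,\qquad\text{where } s_K=\frac{\epsilon^2}{L\sqrt{Kd}}.
\]
This holds even if the algorithm knows the link.
\end{theorem}

The upper bounds allow random returns. The link enters their algorithms only through one scalar tuning parameter.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and fix a partition into $K$ equal blocks.
\begin{enumerate}
\item[(a)] Let $b=2^{-29}s_K$ and suppose $\epsilon_D^*<b$. With the parameters of Appendix~\ref{app:upper}, Algorithm~\ref{alg:block} succeeds with
\[
M=\gO\left(\frac{(d+K\log^3(2K))\,\kappa}{\varsigma(b/2)^2}\right).
\]
\item[(b)] Suppose $\gamma\le\varsigma'\le2\gamma$ on $[-H,H]$, and either the returns are deterministic or $D\ge(400H/s_K)^2$. For every $N\ge1$, there is a successful algorithm in which each agent makes $N$ queries per round within its own block and
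\[
T=\gO\left(\kappa+\frac{d^2\kappa^3}{\gamma^2H^2N}\right).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:mux}
Let Assumption~\ref{ass} hold and let $\epsilon_D^*<b\le H$. With $N=\lceil8/\varsigma(b/2)^2\rceil$, $\mu^2=b/(4L\sqrt d)$ and $\alpha=\sqrt{H/(LdKT)}$, Algorithm~\ref{alg:mux} satisfies
\[
\E\|\nabla V(\hat\theta)\|\le4\sqrt{\frac{LHd}{KT}}+8d^{1/4}\sqrt{Lb}.
\]
In particular, it succeeds if $b=2^{-10}s_1$ and $T=\lceil256d\kappa/K\rceil$.
\end{theorem}

Let $M_K^*$ be the least number of queries with which a $K$-partitioned algorithm succeeds on all problems that satisfy Assumption~\ref{ass} and $\epsilon_D^*<2^{-29}s_K$. For a $\Lambda$-regular link and $0<\lambda\le1$, Proposition~\ref{prop} gives $\varsigma(s)^2\le\Inf(s)\le\Lambda\lambda^{-2}\varsigma(\lambda s)^2$. So Theorems~\ref{thm:lower} and~\ref{thm:upper} match, and we obtain two corollaries.

\begin{corollary}\label{cor:queries}
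Let the link be $\Lambda$-regular, $\kappa\ge C$, and $d\ge C\kappa\log(\Lambda d/\varsigma(s_K))$. Then
\[
\frac c\Lambda\cdot\frac{d\kappa}{\varsigma(s_K)^2}\ \le\ M_K^*\ \le\ C\Lambda\left(1+\frac{\log^3(2K)}{m}\right)\frac{d\kappa}{\varsigma(s_K)^2}.
\]
\end{corollary}

\begin{corollary}[No speedup]\label{cor:rounds}
Let $\sigma(x)=1/(1+e^{-x/H})$ or $\sigma(x)=\frac12+\frac{x}{4H}$. Let each of $K$ agents make $N$ queries per round. Suppose $\kappa\ge C$, $d\ge C\kappa\log(dN)$ and $D\ge(400H/s_K)^2$. The least number of rounds needed to succeed under Assumption~\ref{ass} is
\[
\Theta\left(\kappa+\frac{d^2\kappa^3}{N}\right)\ \text{ with partitioning},\qquad
\Theta\left(\kappa+\frac{d^2\kappa^3}{KN}\right)\ \text{ without it}.
\]
\end{corollary}

For the second formula, apply both theorems with one block and $KN$ queries per round. We draw three consequences.
\begin{itemize}[leftmargin=*]
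\item The Euclidean bound in \cite{WZY26}, derived for gradients spread evenly over the blocks, corresponds to about $d\kappa/\varsigma(s_d)^2$ queries for every $K$. This is the true complexity of the finest partition, $K=d$. For a logistic link it is loose by the factor $d/K$, which is why it shows no dependence on $K$.
\item A panel of $P$ logistic panelists makes partitioning free only if $P\gtrsim Kd\kappa^2$ or $K$ is bounded (Table~\ref{tab}). For a linear link, $D=1$ suffices in Theorem~\ref{thm:upper}(a), so the factor $K$ also applies to the number of trajectories.
\item Algorithm~\ref{alg:mux} is query-optimal for regular links. It is also round-optimal among methods that use only one $\Vote_N$ per agent and round. Indeed, with deterministic returns a vote is a single query to another link. Theorem~\ref{thm:lower} and $\Inf\le\ln2$ then give $KT\ge cd\kappa$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:lower}}

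We construct a random value function, locate its stationary points, and then bound the progress of any algorithm. The three lemmas used here are proved in the appendix.

\paragraph{Step 1: Waves.} A \emph{secret} of length $p$ is a uniform vector $\omega\in\{0,1,2,3\}^p$. For $z\in\R^p$, put $\phi_i=\sqrt p\,z_i-\pi\omega_i/2$ and
\[
h=\frac1p\sum_{i=1}^p\cos\phi_i,\qquad q=\frac1p\sum_{i=1}^p\cos2\phi_i,\qquad a_\pm=h\pm\frac q8.
\]
The quantities $|h|$, $\|\nabla h\|$, $\|\nabla^2h\|$ and $|q|$ are at most $1$, while $\|\nabla q\|\le2$ and $\|\nabla^2q\|\le4$. Since $\partial_ih=-\sin\phi_i/\sqrt p$ and $\partial_iq=4\cos\phi_i\,\partial_ih$,
\begin{equation}\label{eq:wave}
\|\nabla h\|^2=\frac{1-q}2,\qquad\langle\nabla a_\pm,\nabla h\rangle\ge\frac12\|\nabla h\|^2.
\end{equation}
Fix three smooth functions on $\R$:
\begin{itemize}[leftmargin=*]
\item $\Xi$ has values in $[0,1]$, equals $0$ for $t\le0.8$, and equals $1$ for $t\ge0.9$;
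\item $\Gamma$ has values in $[0,1]$, equals $0$ for $|t|\le1/32$, and equals $1$ for $|t|\ge1/16$;
\item $\Psi$ is nondecreasing, equals $0$ for $|t|\le1/64$, and satisfies $\Psi'\ge1+2|\Gamma'|$ for $|t|\ge1/32$.
\end{itemize}
Define the \emph{triggers}
\[
U=\Xi(q),\qquad G=1-(1-\Gamma(a_+))(1-\Gamma(a_-)),\qquad W=\Psi(a_+)+\Psi(a_-).
\]
Their values, gradients and Hessians are bounded by an absolute constant $C_0\ge1$. By \eqref{eq:wave},
\begin{equation}\label{eq:open}
\|\nabla h\|\le1/5\quad\Longrightarrow\quad U=1.
\end{equation}
The term $W$ keeps the gradient away from zero while $G$ switches on.

\begin{lemma}\label{lem:clock}
Let $u=\nabla W+\nu\nabla G+\lambda\nabla h$ with $|\nu|\le2$ and $\lambda\ge0$. If $0<G<1$, then $\|u\|\ge1/4$. If $G=0$, then $\|u\|\ge\lambda/2$.
\end{lemma}

\paragraph{Step 2: The chain.} Let $J$ be the number of stages, fixed in Step 3. Put $n=\lfloor d/3\rfloor$ and $p=\lfloor n/J\rfloor$. Split the coordinates into $y,x\in\R^n$, $z_1,\dots,z_J\in\R^p$, and unused coordinates. Stage $j$ has three secrets: a \emph{key} acting on $y$, a \emph{lock} acting on $x$, and a \emph{clock} acting on $z_j$. All $3J$ secrets are independent. We number them $3j-2$, $3j-1$ and $3j$, in this order.

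With $\eta=1/(10C_0)$, set
\begin{equation}\label{eq:F}
F=\sum_{j=1}^J\Big[W_j(z_j)+w_j\,h_j^{\key}(y)+\eta\,U_j^{\key}(y)\,h_j^{\lock}(x)+\eta^2\,U_j^{\lock}(x)\,h_j^{\clk}(z_j)\Big].
\end{equation}
Here $W_j$ and $G_j$ use the $j$th clock, and
\[
w_j=(1-G_j(z_j))\prod_{i<j}G_i(z_i).
\]
For $1\le\ell\le3J+1$, let $F^{(\ell)}$ be obtained from \eqref{eq:F} by replacing the triggers of all secrets numbered at least $\ell$ by zero. Every wave $h$ after the first is multiplied by a trigger of the preceding secret. Hence $F^{(\ell)}$ depends only on the secrets numbered at most $\ell$.

Let $\gE$ be the event that any two keys, and any two locks, agree modulo $2$ in at most $3n/4$ entries. Hoeffding's inequality gives $\Prob(\gE^{\mathsf c})\le J^2e^{-n/8}$. An entry of different parity contributes opposite amounts to the two functions $q$, so on $\gE$ their sum is at most $3/2<1.6$ everywhere. Thus, on $\gE$, the functions $U_j^{\key}$ have disjoint supports, and so do the functions $U_j^{\lock}$.

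\begin{lemma}\label{lem:smooth}
There is an absolute constant $C_1\ge1$ such that $|F|$ and all $|F^{(\ell)}|$ are at most $C_1J$ for all secrets, and $\|\nabla^2F\|\le C_1$ everywhere on the event $\gE$.
\end{lemma}

\paragraph{Step 3: Stationary points and scaling.} We claim that on $\gE$,
\begin{equation}\label{eq:end}
\|\nabla F\|<\eta^2/2\quad\Longrightarrow\quad G_1=\dots=G_J=1.
\end{equation}
The weights $w_j$ are nonnegative and sum to at most $1$. So $S=\sum_jw_jh_j^{\key}$ lies in $[-1,1]$ for all $G_1,\dots,G_J\in[0,1]$, and it is affine in each $G_j$. Therefore
\[
\nabla_{z_j}F=\nabla W_j+\nu_j\nabla G_j+\eta^2U_j^{\lock}\nabla h_j^{\clk},\qquad|\nu_j|\le2.
\]
Suppose $\|\nabla F\|<\eta^2/2$. Lemma~\ref{lem:clock} shows that every $G_j$ is $0$ or $1$. If some $G_j$ is $0$, take the first such $j$. Then $w_j=1$ and the other weights vanish.

The gradient in $y$ now gives $\|\nabla h_j^{\key}\|\le\eta C_0+\eta^2/2\le1/5$. By \eqref{eq:open}, $U_j^{\key}=1$, and the other key triggers vanish. The gradient in $x$, divided by $\eta$, gives $\|\nabla h_j^{\lock}\|\le\eta C_0+\eta/2\le1/5$. So $U_j^{\lock}=1$. Lemma~\ref{lem:clock} then gives $\|\nabla_{z_j}F\|\ge\eta^2/2$, a contradiction. This proves \eqref{eq:end}.

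Now put
\[
\rho=\frac{4C_1\epsilon}{\eta^2L},\qquad A=\frac{L\rho^2}{C_1},\qquad J=\left\lfloor\frac{H}{2C_1A}\right\rfloor,\qquad V(\theta)=\frac H2+AF(\theta/\rho),
\]
and define $V^{(\ell)}$ from $F^{(\ell)}$ in the same way. Then $A=\Theta(\epsilon^2/L)$, $J=\Theta(\kappa)$, and all these functions take values in $[0,H]$. On $\gE$, the function $V$ is $L$-smooth. Since $A\eta^2/(2\rho)=2\epsilon$, every $\epsilon$-stationary point of $V$ then has $G_J=1$.

To realize $V$ as an RL problem, take one state and the action space $\R^d$. The policy $\pi_\theta$ always plays $\theta$, and the return is $V$ evaluated at the first action. The trajectories carry no information about the secrets, and the batch size is irrelevant.

\paragraph{Step 4: The secrets are found in order.} Say that a point \emph{hits} a key or a lock if the corresponding $q$ exceeds $0.8$ there. It hits a clock if $\max\{|a_+|,|a_-|\}>1/64$. The triggers of a secret vanish at points that do not hit it. Hence $V=V^{(\ell)}$ at every point that hits no secret numbered at least $\ell$.

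At a fixed point, $\cos\phi_i$ and $\cos2\phi_i$ have mean zero. By Hoeffding's inequality, the point hits a given key or lock with probability at most $e^{-0.32n}$. It hits any given secret with probability at most $\delta:=4e^{-p/11000}$.

Run the algorithm in an auxiliary experiment with a \emph{level} $\ell$, initially $1$. Process the queries of each round in a fixed order. If a point of the current query hits secret $\ell$, increase $\ell$ by one. Then answer the query using $V^{(\ell)}$. Secret $\ell$ is never consulted before the level reaches $\ell$, so until then it is independent of the history.

A \emph{jump} occurs if a query point hits a secret numbered above the level at the start of its round, or if the output hits a secret numbered above the final level. By independence and a union bound,
\[
\Prob(\text{jump})\le3J(2M+1)\delta.
\]
Because $d\ge C\kappa\log(dM)$, both this probability and $\Prob(\gE^{\mathsf c})$ are at most $1/20$.

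Couple the auxiliary and true experiments by using the same randomness. Without a jump, every auxiliary answer is computed from the true values, so the two runs coincide. In the true experiment, with probability at least $\frac12\cdot\frac{19}{20}$, the event $\gE$ holds and the output is $\epsilon$-stationary. The output then hits secret $3J$. Consequently, in the auxiliary experiment,
\begin{equation}\label{eq:reach}
\Prob(\text{no jump, and the final level is at least }3J)>0.4.
\end{equation}
Without a jump, the level rises at most once per round. Hence $T\ge3J-1\ge c\kappa$.

\paragraph{Step 5: Each lock is expensive.} Consider level $\ell=3j-1$ and let $\omega$ be the $j$th lock. Define vectors in $\R^{2n}$ by
\[
\beta=\big(\cos\tfrac{\pi\omega_i}2,\ \sin\tfrac{\pi\omega_i}2\big)_{i\le n},\qquad\Phi(x)=\tfrac1n\big(\cos\sqrt n\,x_i,\ \sin\sqrt n\,x_i\big)_{i\le n}.
\]
Then $h_j^{\lock}(x)=\langle\Phi(x),\beta\rangle$, $\|\beta\|^2=n$ and $\|\Phi(x)\|=n^{-1/2}$. The lock enters $F^{(\ell)}$ only through the term $\eta U_j^{\key}h_j^{\lock}$. So the difference of $V^{(\ell)}$ across a query has the form $\xi+\langle a,\beta\rangle$, where $\xi$ and
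\[
a=A\eta\big(U_j^{\key}(y')\Phi(x')-U_j^{\key}(y)\Phi(x)\big)
\]
are determined by the query and the earlier secrets.

Here we use the partition. Changing $m$ coordinates changes $\Phi$ by at most $2\sqrt m/n$ in norm. It changes $q$ by at most $2m/n$, and hence $U_j^{\key}$ by at most $Cm/n$. Since $m\le d\le4n$,
\begin{equation}\label{eq:signal}
\|a\|\le A\left(\frac{2\sqrt m}{n}+\frac{Cm}{n^{3/2}}\right)\le C_2\,\frac{\epsilon^2\sqrt m}{Ld}=C_2s_K
\end{equation}
for an absolute constant $C_2\ge1$.

\begin{lemma}\label{lem:lock}
Let $n\ge50$. A learner adaptively chooses $M_0$ pairs $(\xi_t,a_t)$ with $\|a_t\|\le s$ and $|\xi_t+\langle a_t,\beta\rangle|\le H$. It receives answers that equal $+1$ with probability $\sigma(\xi_t+\langle a_t,\beta\rangle)$, and then names at most $e^{0.12n}$ points. If $M_0\Inf(s)<10^{-5}n$, the probability that a named point hits the lock is at most $1/8$.
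\end{lemma}

Suppose that $M<cd\kappa/\Inf(s_K)$ for a small enough $c$, and put $M_0=\lfloor2M/J\rfloor$. Proposition~\ref{prop} gives $M_0\Inf(C_2s_K)<10^{-5}n$. The condition on $d$ gives $n\ge50$ and $2M_0\le e^{0.12n}$.

Call a lock \emph{fast} if its level is entered and then left after at most $M_0$ answers at that level. Condition on the history and the earlier secrets at the moment of entry. Continue the run with the level frozen. This continuation agrees with the auxiliary run until the level is left. So the lock is fast only if it is hit by one of at most $2M_0$ query points determined by the first $M_0$ frozen answers. By \eqref{eq:signal} and Lemma~\ref{lem:lock}, each lock is fast with probability at most $1/8$.

Markov's inequality shows that at least $J/2$ locks are fast with probability at most $1/4$. On the other hand, reaching level $3J$ requires passing all $J$ locks, and fewer than $J/2$ of them can each consume more than $2M/J$ answers. So level $3J$ is reached with probability at most $1/4$. This contradicts \eqref{eq:reach} and proves the theorem. \qed

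\section{Conclusion}

We determined the minimax cost of partitioning a policy among federated agents. Under logistic or linear preferences, the cost is a factor $K$ in feedback, so additional agents do not reduce the number of rounds. Multiplexing removes this factor with the same communication per round.

These are worst-case results under Assumption~\ref{ass}, and they do not contradict the experiments of \cite{WZY26} on particular tasks. Our hard instances have rapidly varying Hessians, and the price may be smaller for smoother values. We have not determined the complexity in dimensions below about $\kappa\log d$, or for links that are not regular.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:clock}}

By the chain rule, $u=c_+\nabla a_++c_-\nabla a_-+\lambda\nabla h$, where
\[
c_\pm=\Psi'(a_\pm)+\nu\,\Gamma'(a_\pm)\,(1-\Gamma(a_\mp))\ge\Psi'(a_\pm)-2|\Gamma'(a_\pm)|.
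\]
Thus $c_\pm\ge0$ always, and $c_\pm\ge1$ when $|a_\pm|\ge1/32$.

If $G<1$, then $|a_+|$ and $|a_-|$ are both below $1/16$. So $|q|=4|a_+-a_-|<1/2$, and \eqref{eq:wave} gives $\|\nabla h\|\ge1/2$. Taking the inner product of $u$ with $\nabla h/\|\nabla h\|$ and using \eqref{eq:wave} again,
\[
\|u\|\ge\left(\frac{c_++c_-}2+\lambda\right)\|\nabla h\|\ge\frac{c_++c_-}4+\frac\lambda2.
\]
If also $G>0$, one of $|a_\pm|$ exceeds $1/32$, and so $c_++c_-\ge1$. \qed

\section{Proof of Lemma \ref{lem:smooth}}

Each summand of $F$ or $F^{(\ell)}$ is bounded by a constant, which gives the first claim. The Hessian of $\sum_jW_j(z_j)$ is block diagonal with bounded blocks. On $\gE$, each of the last two sums in \eqref{eq:F} has at most one nonzero term near any point. It remains to treat $S=\sum_jw_jh_j^{\key}$.

View $S$ as a multilinear function of $G_1,\dots,G_J$, with partial derivatives $S_j$ and $S_{ij}$. Then
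\[
S_j=\Big(\prod_{l<j}G_l\Big)\Big(\sum_{i>j}(1-G_i)\prod_{j<l<i}G_l\;h_i^{\key}-h_j^{\key}\Big).
\]
The second factor does not involve $G_1,\dots,G_j$. Its absolute value and the norm of its $y$-gradient are at most $2$. Hence, for $i<j$,
\[
|S_j|,\ \|\nabla_yS_j\|\le2\prod_{l<j}G_l,\qquad|S_{ij}|\le2\prod_{l<j,\ l\ne i}G_l.
\]
The diagonal blocks of $\nabla^2S$ are $\sum_jw_j\nabla^2h_j^{\key}$ and $S_j\nabla^2G_j$, and all are bounded. The other nonzero blocks are $\nabla_yS_j\nabla G_j^\top$, $S_{ij}\nabla G_i\nabla G_j^\top$ and their transposes.

Since $1-G_j$ is nonnegative and $C_0$-smooth, $\|\nabla G_j\|^2\le2C_0(1-G_j)$. The squared Frobenius norm of the off-diagonal part is therefore at most
\[
C\sum_j(1-G_j)\prod_{l<j}G_l+C\sum_{i<j}(1-G_i)(1-G_j)\prod_{l<j,\ l\ne i}G_l.
\]
Consider independent trials with success probabilities $G_1,\dots,G_J$. A term of the first sum is the probability that the first failure occurs at $j$. A term of the second is the probability that the first two failures occur at $i$ and $j$. Both sums are at most $1$. \qed

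\section{Proof of Lemma \ref{lem:lock}}

Choose $I$ and $\bar\sigma$ as in Definition~\ref{def:I} with $IM_0\le10^{-5}n$. We may fix the learner's internal randomness. We construct a reference law $\mathbb Q$, under which the lock is uniform and independent of the observations, such that
\begin{equation}\label{eq:KL}
\mathrm{KL}(\Prob\,\|\,\mathbb Q)\le0.011n.
\end{equation}
If $I>1/200$, let the answers be fair coins under $\mathbb Q$. The divergence is at most $M_0\ln2\le200IM_0$, which gives \eqref{eq:KL}.

Otherwise let $\lambda=200I\le1$. We add Gaussian side observations, which the learner ignores, and predict the value differences from them by the least-mean-squares rule~\cite{WH60}. Set $\hat\beta_1=0$ and
\[
e_t=\frac{\langle a_t,\beta-\hat\beta_t\rangle}{s},\qquad Y_t=e_t+Z_t,\qquad\hat\beta_{t+1}=\hat\beta_t+\frac{\lambda Y_t}{s}\,a_t,
\]
where the $Z_t\sim\mathcal N(0,1/I)$ are independent. Since $\|a_t\|\le s$,
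\[
\E\|\beta-\hat\beta_{t+1}\|^2\le\E\|\beta-\hat\beta_t\|^2-2\lambda\,\E e_t^2+\lambda^2\big(\E e_t^2+1/I\big).
\]
Summing over $t$, and using $\lambda\le1$ and $\|\beta\|^2=n$, gives $\sum_t\E e_t^2\le n/\lambda+\lambda M_0/I$.

Under $\mathbb Q$, draw $Y_t\sim\mathcal N(0,1/I)$ and, independently, answer $+1$ with probability $\bar\sigma(\xi_t+\langle a_t,\hat\beta_t\rangle)$. These laws depend only on past observations, so the lock is independent of the observations. By the chain rule and Definition~\ref{def:I},
\[
\mathrm{KL}(\Prob\,\|\,\mathbb Q)\le\sum_t\E\left[\frac{Ie_t^2}2+I(1+e_t^2)\right]\le IM_0+\frac32\left(\frac{In}\lambda+\lambda M_0\right)=301IM_0+0.0075n.
\]
This proves \eqref{eq:KL}.

Let $B$ be the event that a named point hits the lock. Independence gives $\mathbb Q(B)\le e^{0.12n}e^{-0.32n}=e^{-0.2n}$. By data processing, $\Prob(B)\ln(1/\mathbb Q(B))\le\mathrm{KL}(\Prob\,\|\,\mathbb Q)+\ln2$. Hence $\Prob(B)\le0.055+3.5/n\le1/8$. \qed

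\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:mux}}\label{app:upper}

Both proofs use the following estimate. Its first part improves the pointwise Taylor bound $L\mu^2|\gI|$ by a factor of order $\sqrt{|\gI|}$.

\begin{lemma}\label{lem:vote}
Let $g=\nabla V(\theta)$. Let $v$ have independent uniform signs on a set $\gI$ and zeros elsewhere. Put $X=\langle g,v\rangle$ and $R=V(\theta+\mu v)-V(\theta-\mu v)-2\mu X$. Then $\E R^2\le16L^2\mu^4|\gI|$.

If moreover $\epsilon_D^*<b\le H$, $N\ge8/\varsigma(b/2)^2$ and $\mu^2=b/(4L\sqrt{|\gI|})$, then $\hat O=\Vote_N(\theta-\mu v,\theta+\mu v)$ satisfies
\[
\E[\hat OX]\ge\tfrac12\|g_\gI\|-4|\gI|^{1/4}\sqrt{Lb}.
\]
\end{lemma}

\begin{proof}
Let $f(v)=V(\theta+\mu v)-\mu X$. Then $R=f(v)-f(-v)$, so $\E R^2\le4\operatorname{Var}f$. Let $v^i$ be $v$ with entry $i$ flipped. Smoothness gives
\[
\tfrac12|f(v)-f(v^i)|\le\mu\,|\partial_iV(\theta+\mu v)-g_i|+L\mu^2.
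\]
Over $i\in\gI$, the right side has Euclidean norm at most $2L\mu^2\sqrt{|\gI|}$. The Poincar\'e inequality on the cube, $\operatorname{Var}f\le\frac14\sum_i\E(f(v)-f(v^i))^2$, proves the first claim.

By Hoeffding's inequality, a vote on two policies whose values differ by at least $b$ is wrong with probability at most
\begin{equation}\label{eq:hoeff}
\exp\big(-N\varsigma(b/2)^2/2\big).
\end{equation}
This is below $0.02$. If $2\mu|X|\ge|R|+b$, the value difference has the sign of $X$ and size at least $b$, so $\E[\hat OX\mid v]\ge0.96|X|$. Otherwise, $\E[\hat OX\mid v]\ge-|X|\ge0.96|X|-(|R|+b)/\mu$.

Now average over $v$. Khintchine's inequality gives $\E|X|\ge\|g_\gI\|/\sqrt3$, and the first claim gives $(\E|R|+b)/\mu\le2b/\mu=4|\gI|^{1/4}\sqrt{Lb}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}(a)}

Let $c_1=2^{-29}$, so that $b=c_1\epsilon^2/(LK\sqrt m)$. Take $N=\lceil8/\varsigma(b/2)^2\rceil$, $\mu^2=b/(4L\sqrt m)$ and $T_0=\lceil2^{26}K\kappa\rceil$. Put
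\[
\zeta=16m^{1/4}\sqrt{Lb}=16\epsilon\sqrt{c_1/K}\le\epsilon.
\]
Let $\mathcal S$ consist of $0$ and the numbers $2^{-i}\epsilon/L$, $i\ge0$, that are at least $\zeta/(256L)$. Then $|\mathcal S|=\gO(\log(2K))$. By \eqref{eq:hoeff}, we can choose $N'=\gO(N\log(2K))$ so that, with probability at least $1-c_1/K$, a tournament orders correctly all pairs whose values differ by at least $b$. The total number of queries is at most $T_0(mN+|\mathcal S|^2N')$, as claimed.

Fix $\theta_t$ and the chosen agent $k$. Let $g=\nabla V(\theta_t)$, $\psi_k=\|g_{\gI_k}\|$ and $\bar\psi_k=\min\{\psi_k,\epsilon\}$.

\emph{The direction.} Suppose $\psi_k\ge\zeta$. Lemma~\ref{lem:vote} gives $\E\langle g,w\rangle\ge\psi_k/4$, and Jensen's inequality gives $\E\langle g,w\rangle^2\le\psi_k^2$. By the Paley--Zygmund inequality, $\langle g,w\rangle\ge\psi_k/8$ with probability at least $1/64$. The entries of $v_1$ on $\gI_k$ are orthonormal random variables, so Bessel's inequality gives $\|\E w\|\le1$. Hence $\E\|w\|^2\le2$ and $\Prob(\|w\|>16)\le1/128$. Therefore $\langle g,u\rangle\ge\psi_k/128$ with probability at least $1/128$.

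On this event, take $\lambda\in\mathcal S$ between $\bar\psi_k/(256L)$ and $\bar\psi_k/(128L)$. This step gains at least $\lambda\psi_k/128-L\lambda^2/2\ge2^{-16}\psi_k\bar\psi_k/L$. Since $0\in\mathcal S$, the best candidate never loses value. So, whatever $\psi_k$ is, its expected gain is at least $2^{-23}(\psi_k\bar\psi_k-\zeta^2)/L$.

\emph{The tournament.} A candidate with the most wins beats every other candidate either directly or through one intermediary. When all gaps of size at least $b$ are ordered correctly, its value is thus within $2b$ of the best. In any case, smoothness bounds the gap between two candidates by $(\psi_k\epsilon+\epsilon^2)/L\le(\psi_k\bar\psi_k+2\epsilon^2)/L$. Combining these estimates,
\[
\E[V(\theta_{t+1})-V(\theta_t)\mid\theta_t,k]\ge\frac{2^{-24}\psi_k\bar\psi_k}{L}-\frac{5c_1\epsilon^2}{KL}.
\]

If $\|g\|>\epsilon$, then $\sum_k\psi_k\bar\psi_k\ge\epsilon^2$. Averaging over $k$, summing over $t$, and using $0\le V\le H$, we obtain
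\[
\Prob(\|\nabla V(\hat\theta)\|>\epsilon)\le2^{24}\left(\frac{K\kappa}{T_0}+5c_1\right)\le\frac12.
\]
This proves part (a). \qed

\subsection{Proof of Theorem \ref{thm:upper}(b)}

Let $\mu=\epsilon/(20L\sqrt d)$, so that $L\mu^2\sqrt m=s_K/400$. In each round, agent $k$ draws $N$ independent sign vectors $v_{k,i}$ on its block. It obtains an answer $o_{k,i}$ to each query $(\theta_t-\mu v_{k,i},\theta_t+\mu v_{k,i})$. The update is
\[
\theta_{t+1}=\theta_t+\alpha\hat g,\qquad\hat g=\frac1{4\gamma\mu N}\sum_{k,i}o_{k,i}v_{k,i},
\]
and the output is a uniformly chosen iterate.

Condition on $\theta_t$ and use the notation of Lemma~\ref{lem:vote}. Assumption~\ref{ass} implies $\|g\|^2\le2LH$, so $|2\mu X|\le H$. Since $\varsigma$ is $2\gamma$-Lipschitz, each answer satisfies
\[
\E[o\mid v]=2\varsigma(2\mu X)+e(v),\qquad|e(v)|\le4\gamma\big(|R|+H/\sqrt D\big).
\]
The last term is absent for deterministic returns. In both cases, $(\E e^2)^{1/2}\le20\gamma L\mu^2\sqrt m$.

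Split $\E\hat g=g^{(1)}+g^{(2)}$ according to these two terms. The slope bounds and Bessel's inequality in each block give
\[
\langle g^{(1)},g\rangle\ge\|g\|^2,\qquad\|g^{(1)}\|\le2\|g\|,\qquad\|g^{(2)}\|\le5L\mu\sqrt d=\epsilon/4.
\]
The total variance of $\hat g$ is at most $\Sigma=d/(16\gamma^2\mu^2N)$. With $\alpha=L^{-1}\min\{1/16,\ \epsilon^2/(32\Sigma)\}$, the expected gain in a round is at least
\[
\alpha\left(\frac{\|g\|^2}2-\frac{\epsilon^2}{32}\right)-\frac{L\alpha^2}2\left(8\|g\|^2+\frac{\epsilon^2}8+\Sigma\right)\ge\frac\alpha4\left(\|g\|^2-\frac{\epsilon^2}4\right).
\]
After $T=\lceil16H/(\alpha\epsilon^2)\rceil$ rounds, $\E\|\nabla V(\hat\theta)\|^2\le\epsilon^2/2$, and Markov's inequality gives success. Finally, $T=\gO(\kappa(1+\Sigma/\epsilon^2))$ and $\Sigma/\epsilon^2=25d^2\kappa^2/(\gamma^2H^2N)$. \qed

\subsection{Proof of Theorem \ref{thm:mux}}

Each $v_{t,k}$ is uniform on $\{-1,1\}^d$, so Lemma~\ref{lem:vote} applies to every agent with $|\gI|=d$. The full Hadamard rows are orthogonal, and truncation does not increase norms. Hence, for any votes,
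\[
\Big\|\sum_k\hat O_{t,k}v_{t,k}\Big\|^2=\Big\|\sum_k\hat O_{t,k}\chi_k\Big\|^2\le Kd'\le2Kd.
\]
Smoothness gives
\[
\E[V(\theta_{t+1})-V(\theta_t)]\ge\alpha K\left(\tfrac12\E\|\nabla V(\theta_t)\|-4d^{1/4}\sqrt{Lb}\right)-L\alpha^2Kd.
\]
Summing over $t$ yields $\E\|\nabla V(\hat\theta)\|\le2H/(\alpha KT)+2L\alpha d+8d^{1/4}\sqrt{Lb}$, which is the stated bound. For the given $b$ and $T$ it is at most $\epsilon/2$, and Markov's inequality gives success. \qed

\section{Proof of Proposition \ref{prop}}

The choice $\bar\sigma=1/2$ gives $\Inf\le\ln2$. The scaling bound follows from $1+t^2\le\lambda^2(1+t^2/\lambda^2)$. One of $\sigma(s)$ and $\sigma(-s)$ differs from $\bar\sigma(0)$ by at least $\varsigma(s)$, so Pinsker's inequality gives $\Inf(s)\ge\varsigma(s)^2$. Item 1 follows from $\Inf\le\ln2$.

For item 2, let $\bar\sigma(y)$ be $\sigma$ at the point of $[-H,H]$ nearest to $y$. For $x,y\in[-H,H]$, oddness and concavity give
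\[
|\varsigma(x)-\varsigma(y)|\le2\varsigma(|x-y|/2)\le2\varsigma(s)\max\{1,|x-y|/s\}.
\]
Since $\kl(p,q)\le\frac{16}3(p-q)^2$ for $q\in[\frac14,\frac34]$, we get $\Inf(s)\le22\varsigma(s)^2$.

For item 3, the divergence between one panelist's answers at $x$ and $y$ is at most $\gamma^2(x-y)^2/8$. Data processing gives $\Inf(s)\le\min\{\ln2,\ P\gamma^2s^2/8\}$. If each panelist is right with probability $p$, the probability that the majority is right has derivative
\[
P\binom{P-1}{(P-1)/2}\big(p(1-p)\big)^{(P-1)/2}
\]
in $p$. This is at least $c\sqrt P$ when $|p-\frac12|\le1/(4\sqrt P)$. At value difference $s$ we have $p-\frac12\ge c\min\{1,\gamma s\}$. Hence $\varsigma(s)\ge c\min\{1,\sqrt P\gamma s\}$, which proves regularity. The matching upper bound on $\varsigma(s)$ follows from $\varsigma(s)^2\le\Inf(s)$. \qed

\end{document}
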